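\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\numberwithin{equation}{section}

\title[Polynomials in monotone independent elements]{The singular part of the distribution of polynomials in monotone independent elements}
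\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Motivated by the moment formulas of Banna and Tseng (2023), we study the distribution of an arbitrary self-adjoint polynomial $p$ in bounded self-adjoint monotone independent elements $a_1,\dots,a_n$. We prove that if the $a_k$ have densities, then this distribution is absolutely continuous except for a possible atom at $p(0)$. No regularity of the densities is needed. In contrast, an element with a density that is monotone independent from a \emph{set} of elements can create a singular continuous part. We show this by constructing a purely absolutely continuous operator and a sign-indefinite perturbation of rank four for which spectral averaging fails. The first result is applied to limiting distributions, with respect to the partial trace, of polynomials in randomly rotated matrices of widely separated sizes.
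\end{abstract}

\maketitle

\section{Introduction}

A notion of independence in non-commutative probability is a rule that produces joint moments from individual ones. By the work of Speicher \cite{Sp97} and Muraki \cite{Mu03}, natural axioms leave only five such rules, of which Muraki's monotone independence \cite{Mu01} is one. Under each rule, the distribution of a self-adjoint polynomial in bounded independent elements is determined by the distributions of the elements. For sums and products this gives the convolutions; see \cite{Be05,Fr09} for the monotone case.

For a general polynomial one cannot expect a closed formula, and the first question is what kind of measure appears. In free probability this question has been studied at length. Belinschi, Mai and Speicher \cite{BMS17} gave an algorithm for computing the distribution. Shlyakhtenko and Skoufranis \cite{SS15} showed that non-constant polynomials in free variables without atoms have no atoms. Further regularity results, under assumptions on free entropy dimension or free Fisher information, were obtained in \cite{CS16,MSW17,BM20}.

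In the monotone setting, Banna and Tseng \cite{BT23} computed the moments of $\alpha ab+\beta ba$, and hence of the commutator and the anti-commutator, and gave a moment expansion for general polynomials. Their method extends that of Arizmendi and Celestino \cite{AC21} for cyclic monotone elements. Such expansions do not show whether the distribution has a density. Our first objective is to answer this question for all self-adjoint polynomials in any number of variables with densities.

Let $a_1\prec\dots\prec a_n$ be bounded self-adjoint monotone independent elements, and suppose that $a_1,\dots,a_{n-1}$ have densities. We prove in Theorem \ref{thm:main} that for every self-adjoint polynomial $p$,
\begin{equation}\label{eq:main}
\mu_{p(a_1,\dots,a_n)}\ \ll\ \lambda+\mu_{p(0,\dots,0,a_n)},
\end{equation}
where $\lambda$ is Lebesgue measure. If $a_n$ also has a density, then there is no singular continuous part, and the only possible atom is at $p(0)$.

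This is a statement about spectral averaging. When $a\prec b$, the distribution of $a+b$ is the $\mu_a$-average of the spectral measures of rank one perturbations of $b$. It is classical that such an average has a density if $\mu_a$ does \cite{SW86,Ma11}. Spectral averaging also holds for families $H+tV$ with $V\geq0$; see Liaw and Treil \cite{LT20} and Liaw, Saksman and Treil \cite{LST26}. A class of rank two perturbations is treated in \cite{GJW12}. A general polynomial, however, leads to perturbations that are sign-indefinite and non-linear in $t$. Gesztesy, Naboko and Nichols \cite{GNN15} observed that for indefinite $V$ an eigenvalue of $H$ can persist for all $t$.

One might hope that such inherited singular spectrum is the only obstruction for finite rank perturbations. Then \eqref{eq:main} would follow by removing one variable at a time. Our second result shows that this hope is false. In Theorem \ref{thm:avg} we construct $H$ with purely absolutely continuous spectrum and $V$ of rank four such that an average of spectral measures of $H+tV$ over an interval has a singular continuous part. Consequently there are elements $\{a\}\prec\{b_0,\dots,b_4\}$, all with bounded densities, for which the distribution of
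\[
b_0+b_1ab_1+b_2ab_2-b_3ab_3-b_4ab_4
\]
has a singular continuous part (Theorem \ref{thm:sc}), although the value $b_0$ of the polynomial at $a=0$ has none. So in \eqref{eq:main} it matters that each of the independent algebras has a single generator.

Monotone independence arises for random matrices when the trace is replaced by a partial trace or a vector state \cite{Le14,CDG22}. In Section \ref{sec:rm} we record the consequence of \eqref{eq:main} for one such model.

To prove \eqref{eq:main}, we replace eigenvectors by operators that intertwine the polynomial with multiplication by $x$ on $L^2(\sigma)$, where $\sigma$ is singular. We show that the value of the coupling $t$ at which $x$ is a generalized eigenvalue depends on $x$ in a Lipschitz way, in a suitable operator sense. The commutator argument of Putnam and Kato \cite{Pu67,Ka68} then gives a contradiction. The calculus of Schur multipliers that we use comes from the theory of operator Lipschitz functions \cite{AP16}. The counterexample reverses the commutator argument. It uses a variant of the conjugation operator on triadic martingales (see \cite{Ja77}) and an inequality proved by Burkholder's method \cite{Bu84}.

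\tableofcontents

\section{Preliminaries}

Hilbert spaces are separable, operators are bounded, and inner products are linear in the first variable. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Monotone Independence}

A \emph{$C^*$-probability space} $(\mathcal C,\varphi)$ is a unital $C^*$-algebra with a state. The \emph{distribution} $\mu_a$ of $a=a^*\in\mathcal C$ is the compactly supported probability measure with moments $\varphi(a^j)$.

\begin{defn}
For sets $A,B\subset\mathcal C$ we write $A\prec B$ if
\[
\varphi(y_0x_1y_1\cdots x_my_m)=\varphi(x_1\cdots x_m)\,\varphi(y_0)\cdots\varphi(y_m)
\]
whenever the $x_i$ lie in the non-unital $*$-algebra generated by $A$ and the $y_i$ lie in the unital $*$-algebra generated by $B$. We call $a_1,\dots,a_n$ \emph{monotone independent}, and write $a_1\prec\dots\prec a_n$, if $\{a_k\}\prec\{a_{k+1},\dots,a_n\}$ for every $k<n$.
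\end{defn}

For self-adjoint monotone independent elements, the joint moments are determined by the measures $\mu_k=\mu_{a_k}$. We may therefore work in the standard model (see \cite{Fr09}). Put $\cH_{n+1}=\C$ and $\cH_k=L^2(\mu_k)\otimes\cH_{k+1}$, and let $P_k$ be the projection onto the constant function $\Omega_k=1\in\cH_k$. On $\cH_k$, the element $a_k$ acts as $t\otimes P_{k+1}$, and $a_j$ acts as $1\otimes a_j$ for $j>k$. The state is the vector state of $\Omega_1$.

Let $p$ be a self-adjoint non-commutative polynomial of degree $d$. Let $H_k$ be the operator $p(0,\dots,0,a_k,\dots,a_n)$ on $\cH_k$, so that $H_{n+1}=p(0)$. Let $\cV_k\subset\cH_k$ be the finite-dimensional space of polynomial functions of degree at most $d$ in each variable. A word of length at most $d$ in $a_k,\dots,a_n$ maps $\Omega_k$ into $\cV_k$. Hence $H_k$ acts on $L^2(\mu_k;\cH_{k+1})$ as multiplication by
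\begin{equation}\label{eq:fibre}
H(t)=H_{k+1}+\Gamma(t),\qquad \Gamma(0)=0,
\end{equation}
where $\Gamma$ is a polynomial whose coefficients are self-adjoint and vanish on $\cV_{k+1}^\perp$.

\subsection{Schur Multipliers}\label{sub:schur}

Let $\sigma$ be a non-zero finite positive measure with compact support in $\R$. We identify bounded functions with multiplication operators on $L^2(\sigma)$. In particular $x$ is multiplication by the variable, and every operator commuting with $x$ is a function. We write $E$ for the rank one operator with kernel $1$.

A \emph{multiplier} is a function $k(x,y)=\langle v(x),w(y)\rangle$, where $v,w$ are bounded measurable functions with values in a Hilbert space. We write $k=\langle v,w\rangle$. With the norm $\inf\|v\|_\infty\|w\|_\infty$, the multipliers form a unital Banach algebra. In orthonormal coordinates, a multiplier acts on operators by
\[
k\circ Z=\sum_i v_iZ\bar w_i .
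\]
This map is weak$^*$ continuous and multiplies the kernel of a Hilbert--Schmidt operator by $k$. It therefore depends only on $k$, and $(kk')\circ Z=k\circ(k'\circ Z)$. Note that $[f,Z]=(f(x)-f(y))\circ Z$.

To \emph{shrink} $\sigma$ is to replace it by its restriction to a set $A$ of positive measure. An operator $S$ with values in $L^2(\sigma)$ is then replaced by $1_AS$, and an operator $Z$ on $L^2(\sigma)$ by $1_AZ1_A$. After shrinking, a given measurable function is bounded, and it is either zero or bounded away from zero. We call $S:\cH\to L^2(\sigma)$ \emph{non-degenerate} if $|S\xi|\geq1$ almost everywhere for some $\xi\in\cH$. A non-zero $S$ becomes non-degenerate after shrinking.

\subsection{Lipschitz Functions Relative to an Operator}

\begin{defn}
Let $S:\cH\to L^2(\sigma)$. For a bounded vector function $v$, put
\[
\|v\|_S=\|\langle v,v\rangle\circ SS^*\|^{1/2}.
\]
An operator $S'$ with values in $L^2(\sigma)$ is \emph{dominated} by $S$ if $\|v\|_{S'}\leq C\|v\|_S$ for all $v$. For an operator $Z$ on $L^2(\sigma)$, let $|Z|_S\in[0,\infty]$ be the least constant such that
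\[
\|\langle v,w\rangle\circ Z\|\leq |Z|_S\,\|v\|_S\|w\|_S\quad\text{for all }v,w.
\]
A bounded function $f$ is \emph{$S$-Lipschitz} if $[f,E]=[x,Z]$ for some $Z$ with $|Z|_S<\infty$.
\end{defn}

Formally, $Z$ has kernel $(f(x)-f(y))/(x-y)$. Domination and the Lipschitz property are preserved by shrinking. If $S'$ is dominated by $S$, then $S'$-Lipschitz functions are $S$-Lipschitz. We also use the following facts.
\begin{itemize}
\item[(i)] $\|v\|_S$ is the norm of the row operator $(v_iS)_i$. It is therefore a seminorm in $S$, and $\|v\|_{fSX}\leq\|f\|_\infty\|X\|\|v\|_S$.
\item[(ii)] $\|u\otimes v\|_S\leq\|u\|_\infty\|v\|_S$, and so $|k\circ Z|_S\leq\|k\|\,|Z|_S$.
\item[(iii)] The set $\{Z:|Z|_S\leq C\}$ is bounded and weak$^*$ closed, hence weak$^*$ compact.
\item[(iv)] If $S$ is non-degenerate, then $|E|_S<\infty$, and so $x$ is $S$-Lipschitz. Indeed, $E=(fSX)(fSX)^*$, where $f=1/S\xi$ and $X:\C\to\cH$ sends $1$ to $\xi$.
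\end{itemize}

\begin{lem}\label{lem:calc}
(a) Let $f_1,\dots,f_r$ be $S$-Lipschitz and let $g$ be bounded. If
\[
g(x)-g(y)=\sum_j k_j(x,y)(f_j(x)-f_j(y))
\]
with multipliers $k_j$, then $g$ is $S$-Lipschitz. In particular, the $S$-Lipschitz functions form a unital algebra, which contains the inverse of each of its elements that is bounded away from zero.

(b) Let $D(x,t)=\sum_j d_j(x)t^j$ have $S$-Lipschitz coefficients, with $D(x,\cdot)\neq0$ for almost every $x$. If $\tau$ is measurable and $D(x,\tau(x))=0$, then $\tau$ is $S$-Lipschitz after shrinking.
\end{lem}

\begin{proof}
Part (a) follows from (ii). For (b), shrink so that $\tau$ is bounded and has constant multiplicity as a root. Replacing $D$ by a derivative in $t$, we may assume that the root is simple. Subtracting the equations at $x$ and $y$ gives
\[
(\tau(x)-\tau(y))\,k(x,y)=-\sum_j\tau(y)^j(d_j(x)-d_j(y)),
\]
where $k(x,y)=\sum_jd_j(x)\sum_{i<j}\tau(x)^i\tau(y)^{j-1-i}$. Choose a point of the essential range of $(\tau,d_0,d_1,\dots)$ at which $\sum_j jd_j\tau^{j-1}\neq0$, and shrink to the preimage of a small neighbourhood of it. Then $k$ is close in norm to a non-zero constant. Hence $1/k$ is a multiplier, and (a) applies.
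\end{proof}

The next lemma is the only place in the proof of Theorem \ref{thm:main} where singularity with respect to Lebesgue measure is used.

\begin{lem}\label{lem:key}
Let $\sigma\perp\lambda$, let $S$ be non-degenerate, and let $\tau$ be real and $S$-Lipschitz. Then
\[
\sup_{T>0}\Big\|\int_0^Te^{is\tau}SS^*e^{-is\tau}\,ds\Big\|=\infty .
\]
\end{lem}

\begin{proof}
Suppose that the supremum is finite. Put $v_T(x)=(e^{is\tau(x)})_s\in L^2[0,T]$ and $k_T=\langle v_T,v_T\rangle$. Then $\|v_T\|_S\leq C$. Write $[\tau,E]=[x,Z]$ with $|Z|_S<\infty$. The operators $k_T\circ Z$ and $k_T\circ E$ are bounded uniformly in $T$, and
\[
i[x,k_T\circ Z]=e^{iT\tau}Ee^{-iT\tau}-E .
\]
The average of the first term on the right over $0\leq T\leq L$ is $L^{-1}k_L\circ E$, which tends to zero as $L\to\infty$. Passing to a weak$^*$ limit point gives an operator $Z'$ with $E=[x,Z']$. Therefore $\|\int_0^Te^{isx}Ee^{-isx}ds\|\leq2\|Z'\|$ for all $T$. Testing on the function $1$ shows that the Fourier transform of $\sigma$ is square integrable. Thus $\sigma\ll\lambda$, a contradiction.
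\end{proof}

\section{Absolute Continuity of Polynomials in Monotone Independent Elements}\label{sec:ac}

In this section we prove \eqref{eq:main}. We state the theorem and its consequences first, and then prove the proposition on which it rests.

\begin{thm}\label{thm:main}
Let $a_1\prec\dots\prec a_n$ be self-adjoint elements of a $C^*$-probability space, and assume that $\mu_{a_1},\dots,\mu_{a_{n-1}}$ are absolutely continuous. Let $p$ be a self-adjoint polynomial in $n$ non-commuting variables, and put $q(t)=p(0,\dots,0,t)$. Then
\[
\mu_{p(a_1,\dots,a_n)}\ll\lambda+\mu_{q(a_n)} .
\]
\end{thm}

A non-constant real polynomial maps absolutely continuous measures to absolutely continuous measures. This gives the following.

\begin{cor}\label{cor:ac}
Assume in addition that $\mu_{a_n}$ is absolutely continuous. Then $\mu_{p(a_1,\dots,a_n)}$ is absolutely continuous on $\R\setminus\{p(0)\}$. If $q$ is not constant, it is absolutely continuous on $\R$.
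\end{cor}

\begin{rem}
The atom can occur. If $a\prec b$ have densities, the model shows that $bab$ has an atom at $0$ of mass $1-\varphi(b)^2/\varphi(b^2)$. When $q$ is constant, the first assertion of Corollary \ref{cor:ac} needs no assumption on $a_n$.
\end{rem}

We keep the hypotheses of Theorem \ref{thm:main}. Call $\sigma$ \emph{admissible} if it is singular with respect to both $\lambda$ and $\mu_{q(a_n)}$. A \emph{solution at level $k$} is an operator $\Psi:\cH_k\to L^2(\sigma)$ such that $\Psi H_k-x\Psi$ vanishes on $\cV_k^\perp$. Its \emph{source} and \emph{boundary value} are
\[
\alpha=(\Psi H_k-x\Psi)|_{\cV_k},\qquad \beta=\Psi|_{\cV_k}.
\]
We regard them as row vectors of functions of $x$. Part $(\mathrm L_k)$ below says that the boundary value is obtained from the source through a Lipschitz substitute for the resolvent.

\begin{prop}\label{prop:ind}
For every $1\leq k\leq n$ and every admissible $\sigma$, the following hold.
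\begin{itemize}
\item[$(\mathrm U_k)$] If $\Psi:\cH_k\to L^2(\sigma)$ satisfies $\Psi H_k=x\Psi$, then $\Psi=0$.
\item[$(\mathrm L_k)$] Let $\Psi_1,\dots,\Psi_r$ be solutions at level $k$, with sources $\alpha_i$ and boundary values $\beta_i$, and let $\Psi$ be the row operator $(\Psi_1,\dots,\Psi_r)$. After shrinking, there is a matrix function $M$ with $\Psi$-Lipschitz entries such that $\beta_i=\alpha_iM$ for all $i$.
\end{itemize}
\end{prop}

\begin{proof}
We use downward induction on $k$. In both statements we may assume that $\Psi\neq0$, and shrink so that $\Psi$ is non-degenerate.

Statement $(\mathrm U_n)$ holds because $H_n=q(t)$ and $x$ have mutually singular spectral measures. If $\mu_n$ has finite support, then $(\mathrm L_n)$ holds with $M(x)$ the compression of $(H_n-x)^{-1}$ to $\cV_n$, by (iv) and Lemma \ref{lem:calc}. We may therefore assume that $\mu=\mu_k$ has infinite support. Let $\pi_j$ be its real orthonormal polynomials. Write $\cH'=\cH_{k+1}$ and $\cV'=\cV_{k+1}$, and let $H(t)$ be as in \eqref{eq:fibre}.

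\medskip\noindent\textbf{Notation.}
For $Y:\cH_k\to L^2(\sigma)$, put $\Lambda Y=YH_k-xY$. The \emph{slice} of $Y$ at $h\in L^2(\mu)$ is the operator $Y^h\xi=Y(h\otimes\xi)$ on $\cH'$.

If $\phi(x,t)=\sum_j\phi_j(x)\psi_j(t)$ with bounded $\phi_j,\psi_j$, put $Y\cdot\phi=\sum_j\phi_jY\psi_j$. We allow integrals in place of sums. As in Subsection \ref{sub:schur}, this action depends only on $\phi$ and is multiplicative. It commutes with $\Lambda$. By (i), $Y\cdot\phi$ is dominated by $Y$ with constant $\sum_j\|\phi_j\|_\infty\|\psi_j\|_\infty$.

If $F(t)=\sum_j\phi_j(x,t)S_j$ is a finite sum, with $S_j:\cH'\to L^2(\sigma)$ and $\phi_j(x,\cdot)$ bounded in $L^2(\mu)$, define the bounded operator $\cI(F)$ by
\[
\cI(F)(h\otimes\xi)=\int h(t)F(t)\xi\,d\mu(t).
\]
The map $\cI$ is injective on polynomials in $t$. For a solution $\Psi_i$ we have $\Lambda\Psi_i=\cI(\alpha_i(t))$, where $\alpha_i(t)=\sum_{j\leq d}\pi_j(t)\alpha_{ij}$ and $\alpha_{ij}=(\Lambda\Psi_i)^{\pi_j}$ vanishes on $\cV'^\perp$.

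\medskip\noindent\textbf{Step 1: Two consequences of the induction hypothesis.}
\begin{itemize}
\item[(A)] Let $S:\cH'\to L^2(\sigma)$ be non-degenerate, let $\tau$ be bounded, and suppose that $SH(\tau)=xS$, where powers of $\tau$ act on the left of $S$. Then $\tau$ is $S$-Lipschitz after shrinking.
\item[(B)] In the setting of $(\mathrm L_k)$, after shrinking, there are a scalar polynomial $D(x,t)$ and a matrix polynomial $N(x,t)$ in $t$, both with $\Psi$-Lipschitz coefficients, such that $D(x,\cdot)\neq0$ almost everywhere and
\[
\Psi_i\cdot D=\cI(F_i),\qquad F_i(t)|_{\cV'}=\alpha_i(t)N(x,t).
\]
Here $F_i$ is a polynomial whose coefficients are dominated by $\Psi$, and $F_i=0$ if $\alpha_i=0$.
\end{itemize}
For $k=n$, take $D=q(t)-x$, $N=1$ and $F_i=\alpha_i$. Admissibility gives $D(x,\cdot)\neq0$ almost everywhere. In (A) we have $q(\tau)=x$, so Lemma \ref{lem:calc}(b) applies.

Let $k<n$. In (A), the operator $S$ is a solution at level $k+1$ with source $\alpha=-\beta\Gamma(\tau)$. By $(\mathrm L_{k+1})$ we have $\beta=\alpha M'$, where $M'$ has $S$-Lipschitz entries. Thus $\alpha(1+M'\Gamma(\tau))=0$. By $(\mathrm U_{k+1})$, the set $\{\alpha=0\}$ is null. So $\tau$ is a root of $\det(1+M'\Gamma(t))$, which has constant term $1$, and Lemma \ref{lem:calc}(b) gives (A).

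For (B), let $u_i$ be the restriction of $\Psi_i$ to $L^2(\mu)\otimes\cV'$, and put $f_i=\cI(\alpha_i)-u_i\cdot\Gamma$. Each slice $\Psi_i^h$ is a solution at level $k+1$, with source $f_i^h$ and boundary value $u_i^h$. Choose as many slices as possible whose sources are pointwise linearly independent on a set of positive measure, and shrink to that set. Every other source is then a combination of the chosen ones with measurable coefficients. By $(\mathrm U_{k+1})$, applied on sets where these coefficients are bounded, the corresponding slice is the same combination of the chosen slices.

Apply $(\mathrm L_{k+1})$ to the chosen slices. We obtain $M'$ with $\Psi$-Lipschitz entries such that $u_i=f_i\cdot M'$ for all $i$. Hence $f_i\cdot(1+M'\Gamma)=\cI(\alpha_i)$. Put
\[
D=\det(1+M'\Gamma),\qquad N=\operatorname{adj}(1+M'\Gamma)\,M'.
\]
Then $D(x,0)=1$, $f_i\cdot D=\cI(\alpha_i\operatorname{adj}(1+M'\Gamma))$ and $u_i\cdot D=\cI(\alpha_iN)$. The slice $(\Psi_i\cdot D)^{\pi_j}$ has zero source for all large $j$, and for all $j$ if $\alpha_i=0$. Such slices vanish by $(\mathrm U_{k+1})$. So (B) holds with $F_i=\sum_j\pi_j(t)(\Psi_i\cdot D)^{\pi_j}$.

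In either case, we label the roots of $D$ measurably and shrink so that
\[
D=d_*(x)\prod_\tau(t-\tau(x))^{\ell_\tau},
\]
where $d_*$ and the differences of distinct roots are bounded away from zero. By Lemma \ref{lem:calc}(b), we may assume that every root is $\Psi$-Lipschitz. We may also assume that each root is real, or else has imaginary part of constant sign and bounded away from zero. In the second case $(t-\tau)^{-1}$ is an absolutely convergent integral of the functions $e^{is(t-\tau)}$ over a half-line, so the action of $t-\tau$ is invertible.

\medskip\noindent\textbf{Step 2: Proof of $(\mathrm U_k)$ for $k<n$.}
Suppose that $\Lambda\Psi=0$ with $\Psi$ non-degenerate. By (B), $\Psi\cdot D=0$. Applying the linear factors of $D$ one at a time, we find $Y\neq0$ and a root $\tau$, necessarily real, such that
\[
\Lambda Y=0,\qquad Y\cdot(t-\tau)=0 .
\]
Let $S=Y^1$. Then $Y(h\otimes\xi)=h(\tau)S\xi$ for bounded Borel functions $h$. Hence $S\neq0$ and $SH(\tau)=xS$.

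Let $w$ be a finite Borel version of the density of $\mu$. Using (A), shrink so that $S$ is non-degenerate, $\tau$ is $S$-Lipschitz, and $w(\tau)\leq K$ for a constant $K$. For $f\in L^2(\sigma)$, the function $Y^*f$ is supported in $\{w\leq K\}$, and
\[
S^*e^{-is\tau}f=\int e^{-ist}(Y^*f)(t)\,w(t)\,dt .
\]
By Plancherel's theorem, $\int_\R\|S^*e^{-is\tau}f\|^2ds\leq2\pi K\|Y\|^2\|f\|^2$. This contradicts Lemma \ref{lem:key}, and $(\mathrm U_k)$ follows.

\medskip\noindent\textbf{Step 3: Separating the poles.}
We now turn to $(\mathrm L_k)$. Expand in partial fractions:
\[
F_i/D=Q_i+\sum_\tau R_{i,\tau},
\]
where $Q_i$ is a polynomial and $R_{i,\tau}$ is the principal part at $\tau$. All coefficients are dominated by $\Psi$. Shrink so that each of them is zero or non-degenerate. Let $m_\tau\geq0$ be the largest order of the poles of $R_{1,\tau},\dots,R_{r,\tau}$.

Choose polynomials $e_\tau$ in $t$, with bounded coefficients, such that $\sum_\tau e_\tau=1$ and $e_\tau$ is divisible by $D/(t-\tau)^{\ell_\tau}$. Then $Q_{i,\tau}=e_\tau F_i/D-R_{i,\tau}$ is a polynomial. The operators $Y_{i,\tau}=\Psi_i\cdot e_\tau-\cI(Q_{i,\tau})$ are dominated by $\Psi$, and
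\begin{equation}\label{eq:split}
\Psi_i=\cI(Q_i)+\sum_\tau Y_{i,\tau}.
\end{equation}
If $D$ has no roots, this holds with an empty sum.

Fix $i$ and $\tau$, and abbreviate $Y=Y_{i,\tau}$, $R=R_{i,\tau}$, $\ell=\ell_\tau$ and $\Delta=t-\tau(x)$. We have
\[
Y\cdot\Delta^\ell=\cI(\Delta^\ell R),\qquad \Lambda Y=\cI(U)
\]
for a polynomial $U$. If $\tau$ is not real, it follows that $Y=\cI(R)$.

Let $\tau$ be real, and put $\rho_\eps=\Delta/(\Delta+i\eps)$ for real $\eps\neq0$. For $\eps>0$,
\[
\rho_\eps=1-\eps\int_0^\infty e^{is\Delta-\eps s}\,ds,\qquad \rho_{-\eps}=\bar\rho_\eps .
\]
So $Y\cdot\rho_\eps^j$ is dominated by $\Psi$ uniformly in $\eps$, for each fixed $j$. Moreover $\mu(\{\tau(x)\})=0$ for almost every $x$. For $k<n$ this is clear, and for $k=n$ it follows from $q(\tau(x))=x$ and admissibility. By dominated convergence, $\Lambda(Y\cdot\rho_\eps^j)=\cI(\rho_\eps^jU)$ tends weakly to $\Lambda Y$ as $\eps\to0$. By $(\mathrm U_k)$, every weak limit point of $Y\cdot\rho_\eps^j$ equals $Y$.

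Let $m$ be the order of the pole of $R$. Multiplying $Y\cdot\rho_\eps^\ell=\cI(\rho_\eps^\ell R)$ by $\Delta^m$ and letting $\eps\to0$, we obtain
\begin{equation}\label{eq:reg}
Y\cdot\Delta^m=\cI(\Delta^mR),\qquad\text{and hence}\qquad Y\cdot\rho_\eps^m=\cI(\rho_\eps^mR)\longrightarrow Y\ \text{ weakly}.
\end{equation}
In particular $Y=0$ if $m=0$.

If $m\geq1$, write $G(t)=\Delta^mR=S+\Delta S'+\cdots$, where $S$ is non-degenerate. Applying $\Lambda$ to the first identity in \eqref{eq:reg} gives $G(t)H(t)-xG(t)=\Delta^mU(t)$. Therefore
\begin{equation}\label{eq:chain}
SH(\tau)=xS,\qquad\text{and}\qquad S'H(\tau)+S\dot\Gamma(\tau)=xS'\quad\text{if }m\geq2,
\end{equation}
where $\dot\Gamma=d\Gamma/dt$. By (A), after shrinking,
\begin{equation}\label{eq:Z}
[\tau,E]=[x,Z],\qquad |Z|_S<\infty .
\end{equation}
In the next two steps we choose $i$ so that $m=m_\tau$.

\medskip\noindent\textbf{Step 4: Real poles with $m_\tau=1$.}
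Put
\[
v_\eps(x)=(\,\cdot-\tau(x)+i\eps)^{-1}\in L^2(\mu),\qquad g_\eps(x)=\int v_\eps(x)\,d\mu .
\]
Since $Y\cdot\rho_\eps=\cI(v_\eps S)$, we have
\[
\|v\otimes v_\eps\|_S=\|v\|_{Y\cdot\rho_\eps}\leq C\|v\|_\Psi
\]
for all $v$ and all $\eps\neq0$. Thus $Z_\eps=\langle v_\eps,v_{-\eps}\rangle\circ Z$ satisfies $|Z_\eps|_\Psi\leq C$. The resolvent identity gives
\[
g_\eps(x)-g_\eps(y)=(\tau(x)-\tau(y))\langle v_\eps(x),v_{-\eps}(y)\rangle,
\]
so $[g_\eps,E]=[x,Z_\eps]$.

By \eqref{eq:reg}, $g_\eps S\xi\to Y(1\otimes\xi)$ weakly for every $\xi$. As $S$ is non-degenerate, $g_\eps$ has a weak limit $g_{\tau,1}$ in $L^2(\sigma)$. Shrink so that this limit is bounded. By (iii), it is $\Psi$-Lipschitz. We have $Y(1\otimes\xi)=g_{\tau,1}S\xi$ and $Y\cdot\Delta=\cI(S)$, so for every polynomial $h$,
\begin{equation}\label{eq:simple}
Y(h\otimes\xi)=\Big(\int\frac{h(t)-h(\tau)}{t-\tau}\,d\mu(t)+h(\tau)g_{\tau,1}\Big)S\xi .
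\end{equation}
The function $g_{\tau,1}$ does not depend on $i$.

\medskip\noindent\textbf{Step 5: The remaining poles.}
Let $\tau$ be real and $m=m_\tau\geq2$. We claim that, after shrinking,
\begin{equation}\label{eq:L2}
\int|t-\tau(x)|^{-2m}\,d\mu(t)\leq C .
\end{equation}
Shrink so that $\beta=S|_{\cV'}$ and $\beta'=S'|_{\cV'}$ are bounded functions. By \eqref{eq:chain}, the operators $[x,SS^*]$ and $[x,S'S^*]$ have the respective kernels
\begin{gather*}
\beta(x)\big(\Gamma(\tau(x))-\Gamma(\tau(y))\big)\beta(y)^*,\\
\beta'(x)\big(\Gamma(\tau(x))-\Gamma(\tau(y))\big)\beta(y)^*+\beta(x)\dot\Gamma(\tau(x))\beta(y)^*.
\end{gather*}
By Taylor's formula, $[x,SS^*-[\tau,S'S^*]]$ has kernel $(\tau(x)-\tau(y))^2\kappa(x,y)$ for a multiplier $\kappa$. By \eqref{eq:Z}, it equals $[x,[\tau,\kappa\circ Z]]$. Consequently
\[
SS^*=[\tau,Z']+b
\]
for an operator $Z'$ and a bounded function $b$.

For an operator $X$ on $L^2(\sigma)$, let $\mathcal E(X)$ be the weak$^*$ limit of $j^{-1}\int_0^je^{isx}Xe^{-isx}ds$ along a fixed free ultrafilter on the positive integers. Then $\mathcal E$ is a positive contractive $L^\infty(\sigma)$-bimodule projection onto $L^\infty(\sigma)$. Hence $b=\mathcal E(SS^*)\geq0$. If $b$ vanished on a set of positive measure, shrinking to that set would give $SS^*=[\tau,Z']$. The integrals in Lemma \ref{lem:key} would then have norm at most $2\|Z'\|$, which is impossible. So $b>0$ almost everywhere.

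Apply $\mathcal E$ to the uniformly bounded operators $(Y\cdot\rho_\eps^m)(Y\cdot\rho_\eps^m)^*$. By \eqref{eq:reg}, each of them is the $\mu$-integral of a norm continuous function of $t$, and we obtain
\[
\int\frac{\mathcal E(G(t)G(t)^*)(x)}{((t-\tau(x))^2+\eps^2)^m}\,d\mu(t)\leq C .
\]
For almost every $x$, the numerator is a non-negative polynomial in $t$ with value $b(x)>0$ at $t=\tau(x)$. By monotone convergence, the integral in \eqref{eq:L2} is finite almost everywhere. This proves the claim.

For a non-real root, \eqref{eq:L2} is automatic. In both cases we now have $Y_{i,\tau}=\cI(R_{i,\tau})$ for every $i$; for real $\tau$ this follows from \eqref{eq:reg} and dominated convergence. For $1\leq j\leq m_\tau$, put $g_{\tau,j}=\int(t-\tau)^{-j}d\mu(t)$. Then
\[
g_{\tau,j}(x)-g_{\tau,j}(y)=(\tau(x)-\tau(y))\sum_{l=1}^j\int\frac{d\mu(t)}{(t-\tau(x))^l(t-\tau(y))^{j+1-l}} .
\]
The integrals are multipliers by \eqref{eq:L2}. So $g_{\tau,j}$ is $\Psi$-Lipschitz by Lemma \ref{lem:calc}(a).

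\medskip\noindent\textbf{Step 6: Proof of $(\mathrm L_k)$.}
For each $x$, define a linear functional $\cL$ on rational functions of $t$ with poles among the $\tau(x)$. On polynomials, $\cL$ is integration against $\mu$. It sends $(t-\tau)^{-j}$ to $g_{\tau,j}$ if $j\leq m_\tau$, and to $0$ if $j>m_\tau$. By \eqref{eq:split}, \eqref{eq:simple} and Step 5,
\[
\Psi_i(h\otimes\xi)=\cL(hF_i\xi/D)
\]
for every polynomial $h$. For $\xi\in\cV'$ and $l\leq d$, statement (B) turns this into
\[
\Psi_i(\pi_l\otimes\xi)=\sum_{j\leq d}\alpha_{ij}\,\cL(\pi_j\pi_lN/D)\,\xi .
\]
So $\beta_i=\alpha_iM$, where $M$ is the block matrix $(\cL(\pi_j\pi_lN/D))_{j,l\leq d}$. Its entries are polynomial expressions in the coefficients of $N$ and the functions $\tau$, $g_{\tau,j}$, $1/d_*$ and $1/(\tau-\tau')$. All of these are $\Psi$-Lipschitz, which completes the induction.
\end{proof}

The theorem is the case $k=1$.

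\begin{proof}[Proof of Theorem \ref{thm:main}]
The distribution of $p(a_1,\dots,a_n)$ is the spectral measure of $H_1$ at $\Omega_1$. Let $\sigma$ be its singular part with respect to $\lambda+\mu_{q(a_n)}$, and suppose that $\sigma\neq0$. Then $\sigma$ is admissible. The map $f(H_1)\Omega_1\mapsto f$, extended by zero on the orthogonal complement of the cyclic subspace, is a non-zero contraction $\Psi:\cH_1\to L^2(\sigma)$ with $\Psi H_1=x\Psi$. This contradicts $(\mathrm U_1)$.
\end{proof}

\section{Singular Continuous Distributions for Monotone Independent Sets}\label{sec:sc}

We now replace the second algebra by one with several generators. Polynomials of the form $\sum_jb_jy_jb_j'$ in this setting were considered in \cite{BT23}. We show that an element with a density can create a singular continuous part, even in a polynomial of degree one in that element.

\begin{thm}\label{thm:sc}
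There are self-adjoint elements $\{a\}\prec\{b_0,\dots,b_4\}$ of a $C^*$-probability space with the following properties. The element $a$ is uniformly distributed on an interval, $b_0$ has a bounded density, and $b_1,\dots,b_4$ are semicircular with positive variances. The distribution of
\[
b_0+b_1ab_1+b_2ab_2-b_3ab_3-b_4ab_4
\]
has a non-zero singular continuous part.
\end{thm}

This follows from a statement about finite rank perturbations.

\begin{thm}\label{thm:avg}
There are a bounded self-adjoint operator $H$ with purely absolutely continuous spectrum, a self-adjoint operator $V$ of rank four, a unit vector $\Omega$ and a compact interval $I$ with the following property. If $\nu_t$ is the spectral measure of $H+tV$ at $\Omega$, then $\nu_0$ has a bounded density and $\int_I\nu_t\,dt$ has a non-zero singular continuous part.
\end{thm}

\begin{rem}
In particular, a single Lebesgue null set carries spectral mass of $H+tV$ for a set of $t$ of positive measure. Our $V$ has two positive and two negative eigenvalues. For $V\geq0$ and purely absolutely continuous $H$, spectral averaging rules out this behaviour \cite{LT20,LST26}.
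\end{rem}

\medskip\noindent\textbf{A positive commutator on the Cantor set.}
Let $\Sigma=\{-1,0,1\}^{\mathbb N}$, with the uniform product measure $\mathbb P$, and put $\chi_n(\omega)=e^{2\pi i\omega_n/3}$ for $n\geq1$. A \emph{cylinder of length $n$} is obtained by fixing the first $n$ coordinates, and $\E_n$ is the corresponding conditional expectation. For $f\in L^2(\Sigma)$, write $f_n=\E_nf$, $d_0f=f_0$ and
\[
d_nf=f_n-f_{n-1}=\alpha_n\chi_n+\alpha_n'\bar\chi_n ,
\]
where $\alpha_n,\alpha_n'$ depend only on the first $n-1$ coordinates. Set
\[
s_n=\tfrac18n^{-2/5},\qquad \theta_n=\sum_{m=1}^ns_m^2\asymp n^{1/5},\qquad \eps_n=e^{-\theta_n/3}.
\]
Define $r_0=1$ and $r_n=r_{n-1}/(1-4s_n^3)$. Since $\sum s_n^3<\infty$, the sequence $r_n$ increases to a finite limit $r_\infty$. With $c_n=r_n(1-4s_n)$, the formula
\[
Tf=\sum_{n\geq1}c_n(\alpha_n\chi_n-\alpha_n'\bar\chi_n)
\]
defines a bounded self-adjoint operator. We use the dual norms
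\[
\|f\|_-^2=\sum_{n\geq0}\eps_n\|d_nf\|^2,\qquad \|u\|_+^2=\sum_{n\geq0}\eps_n^{-1}\|d_nu\|^2,
\]
and put $\cF=\{u:\|u\|_+<\infty\}$.

\begin{lem}\label{lem:bell}
There are a closed set $A\subset\Sigma$ with $\mathbb P(A)>0$ and a continuous function $\tau\geq1$ on $\Sigma$, with oscillation $O(e^{-0.19\theta_n})$ on cylinders of length $n$, such that
\[
\langle i[T,\tau]f,f\rangle\geq c\|f\|_-^2\qquad\text{for all }f\in L^2(A).
\]
\end{lem}

\begin{proof}
Put $y_n^0=\prod_{m\leq n}(1+s_m\im\chi_m)$. The logarithm of the $m$-th factor has mean $-s_m^2/4+O(s_m^4)$ and variance $O(s_m^2)$. Since $\sum s_m^2/\theta_m^2<\infty$, Kolmogorov's strong law gives $\theta_n^{-1}\log y_n^0\to-1/4$ almost surely. Hence, for some $K\geq1$, the closed set $A$ on which
\begin{equation}\label{eq:env}
K^{-1}e^{-0.3\theta_n}\leq y_n^0\leq Ke^{-0.2\theta_n}
\end{equation}
holds for all $n\geq0$ has positive measure. Let $\zeta\leq\infty$ be the first $n$ for which \eqref{eq:env} fails. Define $w_n=\tau_n+iy_n$ by
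\[
w_0=\tau_0+i,\qquad w_n=w_{n-1}+1_{\{\zeta\geq n\}}\,s_ny_{n-1}\chi_n .
\]
Then $y_n=y^0_{\min(n,\zeta)}>0$. By \eqref{eq:env}, $w_n$ converges uniformly to a function $\tau+iy_\infty$, where $\tau$ has the stated oscillation and $y_\infty=0$ on $A$. Choose the real constant $\tau_0$ so that $\tau\geq1$.

For $f\in L^2(A)$ and $g=Tf$, put
\[
\Theta_n=2\tau_n\im(g_n\bar f_n)+y_n\big(r_n|f_n|^2-|g_n|^2/r_n\big).
\]
We claim that
\begin{equation}\label{eq:sub}
\E_{n-1}\Theta_n-\Theta_{n-1}\geq2s_ny_{n-1}\E_{n-1}|d_nf|^2 .
\end{equation}
On $\{\zeta<n\}$ we have $f_n=f_{n-1}=0$, $g_n=g_{n-1}$ and $w_n=w_{n-1}$. There \eqref{eq:sub} holds because $r_n$ increases.

On $\{\zeta\geq n\}$, write $w,y$ for $w_{n-1},y_{n-1}$, and drop the index $n$ from $s,r,\chi,\alpha,\alpha'$. Put
\begin{align*}
u&=\tfrac12(f_{n-1}+g_{n-1}/r), & u'&=\tfrac12(f_n+g_n/r)=u+(1-2s)\alpha\chi+2s\alpha'\bar\chi,\\
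v&=\tfrac12(f_{n-1}-g_{n-1}/r), & v'&=\tfrac12(f_n-g_n/r)=v+2s\alpha\chi+(1-2s)\alpha'\bar\chi .
\end{align*}
Then $\Theta_n=4r\im(w_nu'\bar v')$, and the definition of $r_n$ gives
\begin{equation}\label{eq:gain}
4r\im(wu\bar v)-\Theta_{n-1}\geq8rs^3y(|u|^2+|v|^2).
\end{equation}
Let $\varrho=|\alpha|^2+|\alpha'|^2=\E_{n-1}|d_nf|^2$. Since $\E\chi=\E\chi^2=0$ and $\chi^3=1$,
\[
\E_{n-1}(w_nu'\bar v')-wu\bar v=2s(1-2s)\varrho\, w+sy\big(2su\bar\alpha+2s\bar v\alpha'+(1-2s)^2\alpha\bar\alpha'\big).
\]
As $s\leq1/8$, the imaginary part of this is at least
\[
y\Big(\tfrac32s\varrho-2s^2(|u||\alpha|+|v||\alpha'|)-\tfrac12s\varrho\Big)\geq y\Big(\tfrac12s\varrho-2s^3(|u|^2+|v|^2)\Big).
\]
Multiplying by $4r$ and adding \eqref{eq:gain} proves \eqref{eq:sub}.

Now $\Theta_0=|f_0|^2$. Since $y_\infty f=0$,
\[
\lim_n\E\,\Theta_n=2\im\langle\tau Tf,f\rangle-\E(y_\infty|g|^2)/r_\infty\leq\langle i[T,\tau]f,f\rangle .
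\]
Wherever $d_nf\neq0$, we have $s_ny_{n-1}\geq c\eps_n$ by \eqref{eq:env}. Taking expectations in \eqref{eq:sub} and summing over $n$ finishes the proof.
\end{proof}

We need two estimates for the norms $\|\cdot\|_\pm$. First,
\begin{equation}\label{eq:mult}
\|\phi u\|_+\leq C\|u\|_+
\end{equation}
whenever $\phi$ is bounded and has oscillation $O(e^{-0.19\theta_n})$ on cylinders of length $n$. This follows from
\begin{gather*}
\|u\|_+^2=\|u\|^2+\sum_{n\geq0}(\eps_{n+1}^{-1}-\eps_n^{-1})\|u-u_n\|^2,\\
\|\phi u-(\phi u)_n\|\leq\|\phi\|_\infty\|u-u_n\|+\|\phi-\phi_n\|_\infty\|u\|,
\end{gather*}
because $0.38>1/3$. In particular $\tau$ and $1/\tau$ act boundedly on $\cF$, and by duality $\tau$ acts boundedly for $\|\cdot\|_-$.

Second, call a kernel $R$ on $\Sigma\times\Sigma$ \emph{$\eta$-regular} if $|R|\leq\eta$ and its oscillation on each product of two cylinders of length $n$ is at most $\eta2^{-n}$. Such a kernel is a sum of kernels $R_n$, where $R_n$ is constant on these products and $|R_n|\leq2\eta2^{-n}$. Since $\|f_n\|^2\leq\|f\|_-^2/\eps_n$, we get $|\langle Rf,g\rangle|\leq C\eta\|f\|_-\|g\|_-$. Hence
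\begin{equation}\label{eq:regk}
|\langle[\tau,R]f,f\rangle|\leq C\eta\|f\|_-^2 .
\end{equation}

\medskip\noindent\textbf{Embedding the Cantor set in the line.}
Let $J=\operatorname{diag}(1,1,-1,-1)$. We embed $\Sigma$ in $\R$ so that a small perturbation of $T$ has a commutator of rank at most four with the coordinate.

\begin{lem}\label{lem:embed}
There are functions $x:\Sigma\to[-\frac12,\frac12]$ and $\beta:\Sigma\to\R^4$, and a self-adjoint operator $T'$ on $L^2(A)$, with the following properties.
\begin{itemize}
\item[(a)] Both $x$ and $\beta$ have oscillation $O(2^{-n})$ on cylinders of length $n$. The function $x$ is injective and its range is Lebesgue null. The span of the components of $\beta$ contains $1$.
\item[(b)] The operator $B=i[T',\tau]$ satisfies $\langle Bf,f\rangle\geq c\|f\|_-^2$ and $[x,B]=[\tau,\kappa]$, where $\kappa$ has kernel $\beta(\omega)J\beta(\omega')^*$.
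\end{itemize}
\end{lem}

\begin{proof}
Let $Q(X,Y)=\frac12(3Y^2-X^2)$, $e(j)=(j,j^2)$ and $\gamma_n=\sqrt3\cdot3^{n-1}c_n$. The $n$-th term of $T$ has a kernel supported on the pairs $\omega,\omega'$ that first differ at coordinate $n$. On these pairs it equals
\[
2i\,3^{n-1}c_n\sin\frac{2\pi(\omega_n-\omega_n')}{3}=i\gamma_n\frac{Q(e(\omega_n)-e(\omega_n'))}{\omega_n-\omega_n'} .
\]
Denote this value by $T(\omega,\omega')$. For $0<\eta<1$, put $\delta_0=1$, $\delta_n=\eta^2100^{-n}\delta_{n-1}$, and
\[
x=\sum_{n\geq1}\delta_n\omega_n,\qquad W=(W_1,W_2)=\sum_{n\geq1}\sqrt{\gamma_n\delta_n}\,e(\omega_n).
\]
Then $\kappa(\omega,\omega')=Q(W(\omega)-W(\omega'))$ equals $\beta(\omega)J\beta(\omega')^*$ for the row vector
\[
\beta=\Big(\frac{1+Q(W)}{\sqrt2},\ W_1,\ \frac{1-Q(W)}{\sqrt2},\ \sqrt3\,W_2\Big).
\]
Property (a) follows from the rapid decay of $\delta_n$.

Define a Hermitian kernel $R$, vanishing on the diagonal, by
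\[
R(\omega,\omega')=\frac{i\kappa(\omega,\omega')}{x(\omega)-x(\omega')}-T(\omega,\omega').
\]
If $\omega,\omega'$ first differ at coordinate $n$, the first term is
\[
i\gamma_n\frac{Q(e(\omega_n)-e(\omega_n')+h)}{\omega_n-\omega_n'+h'} .
\]
Here $|h'|\leq\frac12$, and the $l$-th coordinates, for $l>n$, contribute $O(\eta3^{l-n}10^{-l})$ to $h$ and $h'$. So changing the coordinates beyond $m\geq n$ changes $R$ by $O(\eta2^{-m})$. Also $R=0$ when $h$ and $h'$ vanish, so $R(\omega,\omega')=O(\eta2^{-n})$. The first estimate bounds the oscillation on products of distinct cylinders, and the second bounds it on the square of a cylinder. Thus $R$ is $C\eta$-regular, with $C$ independent of $\eta$.

Let $T'$ be the compression of $T+R$ to $L^2(A)$. Then $[x,T']=i\kappa$, and so $[x,B]=[\tau,\kappa]$. For small $\eta$, the lower bound for $B$ follows from Lemma \ref{lem:bell} and \eqref{eq:regk}.
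\end{proof}

With these lemmas we can construct the operators.

\begin{proof}[Proof of Theorem \ref{thm:avg}]
Let $\sigma$ be the image of $\mathbb P|_A$ under $x$. It is singular continuous, and we identify $L^2(A)$ with $L^2(\sigma)$. The operator $S=B^{1/2}$ is injective and has dense range. We use Douglas' lemma \cite{Do66}: if $UU^*\leq CS^2$, then $U=SU'$ for an operator $U'$ with $\|U'\|^2\leq C$.

\medskip\noindent\textbf{Step 1: A self-adjoint operator.}
For $u\in\cF$ and $f\in L^2(A)$ we have $|\langle f,u\rangle|\leq C\|u\|_+\|Sf\|$. Hence $u|_A=S\hat u$ for a unique $\hat u$, and $\|\hat u\|\leq C\|u\|_+$. The components of $\beta$ and $\tau\beta$ lie in $\cF$ by \eqref{eq:mult}. So there are operators $\Phi,\Xi:\C^4\to L^2(A)$ with
\[
S\Phi=\beta,\qquad S\Xi=\tau\beta J .
\]

Let $h(x)=\sqrt{1-x^2}$, and write $1-xy-h(x)h(y)=(x-y)k(x,y)$. The function $k$ is smooth on $(-1,1)^2$. On $[-\frac12,\frac12]^2$ it is the sum of an absolutely convergent Fourier series, so it is a multiplier. Therefore
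\[
B-xBx-hBh=k\circ[x,B]=[\tau,k\circ\kappa].
\]
The kernel of $k\circ\kappa$ is $C$-regular. By \eqref{eq:regk} and Lemma \ref{lem:embed}(b), we get $xBx\leq CB$. Thus $xS=SX$ for an operator $X$.

Put $H'=X-\Xi\Phi^*$. Then $SH'S=xB-\tau\kappa$, which is self-adjoint because $[x,B]=[\tau,\kappa]$. Hence $H'$ is self-adjoint, and
\begin{equation}\label{eq:H1}
SH'=xS-\tau\beta J\Phi^* .
\end{equation}

Let $\cG$ be the smallest closed $H'$-invariant subspace containing $\ran\Xi$. We claim that $\ran\Phi\subset\cG$. The space $\cG$ is invariant under $X$ and contains $\hat\tau$. So it contains $\widehat{\tau r(x)}$ for every polynomial $r$. Polynomials in $x$ are dense in $\cF$: locally constant functions are dense, each of them is a $C^1$ function of $x$, and $\|r(x)\|_+\leq C\|r\|_{C^1}$ for every $C^1$ function $r$. Since $\tau$ acts invertibly on $\cF$, the space $\cG$ contains $\hat u$ for all $u\in\cF$. This proves the claim. From now on we restrict $H'$ to $\cG$.

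\medskip\noindent\textbf{Step 2: Making the spectrum absolutely continuous.}
Let $\gamma$ be the semicircle law on $[-L,L]$, with $L$ large. Let $\iota:\C^4\to L^2(\gamma;\C^4)$ be the inclusion of the constants, and let $s$ denote multiplication by the variable on this space. On $\cK=\cG\oplus L^2(\gamma;\C^4)$, define
\[
H=\begin{bmatrix}H'&-\Xi\iota^*\\-\iota\Xi^*&s\end{bmatrix},\qquad
\tilde\Phi=\begin{bmatrix}\Phi\\ \iota\end{bmatrix},\qquad V=\tilde\Phi J\tilde\Phi^*,\qquad \tilde S=\begin{bmatrix}S|_\cG&0\end{bmatrix}.
\]
The operator $V$ has rank four. By \eqref{eq:H1}, $\tilde SH=x\tilde S-\tau\beta J\tilde\Phi^*$, and $\tilde SV=\beta J\tilde\Phi^*$. Hence
\begin{equation}\label{eq:eig}
\tilde SH+\tau\tilde SV=x\tilde S .
\end{equation}

For $\im z>0$, put $m(z)=\Xi^*(H'-z)^{-1}\Xi$ and
\[
F(z)=\Big(\int\frac{d\gamma(s)}{s-z}\Big)^{-1}=-\tfrac12\big(z+\sqrt{z^2-L^2}\big).
\]
The Schur complement formula gives
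\[
\iota^*(H-z)^{-1}\iota=(F-m)^{-1},\qquad \Xi^*(H-z)^{-1}\Xi=F^2(F-m)^{-1}-F .
\]
Let $0<\im z\leq1$. If $|\re z|\leq L/2$, then $\im(F-m)\leq\im F\leq-c$. If $|\re z|\geq L/2$ and $L$ is large enough, then $\|m\|\leq1$ while $|F|\geq L/2\geq2$. So both compressed resolvents are bounded on bounded subsets of this strip. Hence the vectors in $\ran\Xi$ and $\ran\iota$ have spectral measures with bounded densities.

The smallest closed $H$-invariant subspace containing these vectors is invariant under $H'\oplus s$, so it is all of $\cK$. Thus $H$ is purely absolutely continuous. Take $\Omega=\hat\tau/\|\hat\tau\|\in\ran\Xi$. Then $\nu_0$ has a bounded density, and $\tilde S\Omega=\tau/\|\hat\tau\|\geq c$.

\medskip\noindent\textbf{Step 3: The averaged measure.}
Since $\tilde S\tilde S^*\leq B=i[T',\tau]$, we have
\[
\int_\R\|\tilde S^*e^{-iu\tau}f\|^2\,du\leq2\|T'\|\|f\|^2 .
\]
For a $\cK$-valued Schwartz function $G(t)=\int e^{iut}\check G(u)\,du$, put
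\[
YG=\int e^{iu\tau}\tilde S\check G(u)\,du .
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem, $Y$ extends to a bounded operator from $L^2(\R;\cK)$ to $L^2(\sigma)$. It satisfies $Y(\psi\otimes\xi)=\psi(\tau)\tilde S\xi$ for $\psi\in C_c^\infty(\R)$.

Let $I$ be a compact interval whose interior contains the range of $\tau$. Then $Y$ vanishes on functions supported outside $I$. So its restriction to $L^2(I;\cK)$ satisfies the same formula for polynomials $\psi$. Let $\mathbf H$ be multiplication by $H+tV$ on $L^2(I;\cK)$. By \eqref{eq:eig}, $Y\mathbf H=xY$. For every Borel set $N\subset\R$, it follows that
\[
\int_N|\tilde S\Omega|^2\,d\sigma=\|Y1_N(\mathbf H)(1\otimes\Omega)\|^2\leq\|Y\|^2\int_I\nu_t(N)\,dt .
\]
Thus $\int_I\nu_t\,dt\geq c\sigma$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
We keep the notation of the last proof. The columns $\phi_1,\dots,\phi_4$ of $\tilde\Phi$ are not multiples of $\Omega$, because they have non-zero components in $L^2(\gamma;\C^4)$. Multiplying $\phi_j$ by a phase does not change $V$. So we may write $\phi_j=m_j\Omega+l_j\xi_j$, where $m_j\in\R$, $l_j>0$, and $\xi_j$ is a unit vector orthogonal to $\Omega$.

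Let $U_j$ be the unilateral shift in an orthonormal basis of $\cK$ beginning with $\Omega,\xi_j$, and put $B_j=m_j+l_j(U_j+U_j^*)$. Then $B_j$ is semicircular in the state of $\Omega$, and $B_j\Omega=\phi_j$.

Give $I$ normalized Lebesgue measure, and let $P$ be the projection onto $\Omega$. On $L^2(I)\otimes\cK$, with the vector state of $1\otimes\Omega$, set
\[
a=t\otimes P,\qquad b_0=1\otimes H,\qquad b_j=1\otimes B_j\quad(1\leq j\leq4).
\]
Then $\{a\}\prec\{b_0,\dots,b_4\}$. The polynomial in the statement is multiplication by $H+tV$, so its distribution is $|I|^{-1}\int_I\nu_t\,dt$.
\end{proof}

\section{Applications to Random Matrices}\label{sec:rm}

We apply Theorem \ref{thm:main} to a matrix model in which the limiting marginals can be prescribed. Let $N_1\leq\dots\leq N_n=N$ be integers depending on $N$, with $N_1\to\infty$ and $N_k/N_{k+1}\to0$. The \emph{partial trace} of an $N\times N$ random matrix $X$ is
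\[
\psi_N(X)=\frac1{N_1}\sum_{i=1}^{N_1}\E X_{ii}.
\]
Let $D_k$ be deterministic real diagonal $N_k\times N_k$ matrices, uniformly bounded in norm, whose empirical eigenvalue distributions converge to $\mu_k$. Let $U_k$ be independent Haar unitary matrices of size $N_k$. Let $A_k$ be the $N\times N$ matrix with $U_kD_kU_k^*$ in its upper left corner and zeros elsewhere.

\begin{prop}
Assume that $\mu_1,\dots,\mu_n$ are absolutely continuous, and let $p$ be a self-adjoint polynomial. Then the distribution of $p(A_1,\dots,A_n)$ with respect to $\psi_N$ converges weakly to a measure that is absolutely continuous on $\R\setminus\{p(0)\}$. If $p(0,\dots,0,t)$ is not constant, the limit is absolutely continuous on $\R$.
\end{prop}

\begin{proof}
Asymptotic monotone independence in models of this kind is known; compare \cite{Le14,CDG22}. We include the short argument. Let $\Pi_k$ be the projection onto the first $N_k$ coordinates, and fix $k\geq2$, $j\geq1$ and $\delta>0$. By concentration of measure on the sphere, for a unit vector $v\in\ran\Pi_{k-1}$,
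\[
\mathbb P\big(|\langle A_k^jv,v\rangle-N_k^{-1}\operatorname{Tr}D_k^j|>\delta\big)\leq2e^{-cN_k\delta^2}.
\]
The unit sphere of $\ran\Pi_{k-1}$ has a $\frac14$-net with at most $9^{2N_{k-1}}$ points. Since $N_{k-1}=o(N_k)$, a union bound gives
\[
\Big\|\Pi_{k-1}A_k^j\Pi_{k-1}-\Big(\int t^j\,d\mu_k\Big)\Pi_{k-1}\Big\|\longrightarrow0
\]
in probability, and hence in expectation.

Consider a word in $A_1,\dots,A_n$, multiplied on both sides by $\Pi_1$. Each maximal block $A_n^j$ has on both sides a factor that absorbs $\Pi_{n-1}$. In the limit it may therefore be replaced by the $j$-th moment of $\mu_n$. Repeating this for $A_{n-1},\dots,A_2$ leaves a power of $A_1$, whose partial trace tends to the corresponding moment of $\mu_1$. This is the rule that computes the joint moments of elements $a_1\prec\dots\prec a_n$ with distributions $\mu_1,\dots,\mu_n$. The matrices are uniformly bounded, so the distribution of $p(A_1,\dots,A_n)$ converges weakly to $\mu_{p(a_1,\dots,a_n)}$. The result now follows from Corollary \ref{cor:ac}.
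\end{proof}

\begin{thebibliography}{99}

\bibitem{AP16} A.~B. Aleksandrov and V.~V. Peller, \emph{Operator Lipschitz functions}, Russian Math. Surveys 71 (2016); arXiv:1611.01593.

\bibitem{AC21} O. Arizmendi and A. Celestino, \emph{Polynomials on cyclic monotone elements with applications to random matrices with discrete spectrum}, Random Matrices Theory Appl. 10 (2021); arXiv:1908.00562.

\bibitem{BM20} M. Banna and T. Mai, \emph{H\"older continuity of cumulative distribution functions for noncommutative polynomials under finite free Fisher information}, J. Funct. Anal. 279 (2020).

\bibitem{BT23} M. Banna and P.-L. Tseng, \emph{The distribution of polynomials in monotone independent elements}, arXiv:2311.05979.

\bibitem{BMS17} S.~T. Belinschi, T. Mai and R. Speicher, \emph{Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem}, J. Reine Angew. Math. 732 (2017).

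\bibitem{Be05} H. Bercovici, \emph{Multiplicative monotonic convolution}, Illinois J. Math. 49 (2005); arXiv:math/0406488.

\bibitem{Bu84} D.~L. Burkholder, \emph{Boundary value problems and sharp inequalities for martingale transforms}, Ann. Probab. 12 (1984).

\bibitem{CDG22} G. C\'ebron, A. Dahlqvist and F. Gabriel, \emph{Freeness of type B and conditional freeness for random matrices}, arXiv:2205.01926.

\bibitem{CS16} I. Charlesworth and D. Shlyakhtenko, \emph{Free entropy dimension and regularity of non-commutative polynomials}, J. Funct. Anal. 271 (2016).

\bibitem{Do66} R.~G. Douglas, \emph{On majorization, factorization, and range inclusion of operators on Hilbert space}, Proc. Amer. Math. Soc. 17 (1966).

\bibitem{Fr09} U. Franz, \emph{Monotone and Boolean convolutions for non-compactly supported probability measures}, Indiana Univ. Math. J. 58 (2009); arXiv:math/0703408.

\bibitem{GNN15} F. Gesztesy, S.~N. Naboko and R. Nichols, \emph{On a problem in eigenvalue perturbation theory}, J. Math. Anal. Appl. (2015); arXiv:1406.2371.

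\bibitem{GJW12} P. Grech, V. Jak\v{s}i\'c and M. Westrich, \emph{The spectral structure of the electronic black box Hamiltonian}, arXiv:1208.2420.

\bibitem{Ja77} S. Janson, \emph{Characterizations of $H^1$ by singular integral transforms on martingales and $\R^n$}, Math. Scand. 41 (1977).

\bibitem{Ka68} T. Kato, \emph{Smooth operators and commutators}, Studia Math. 31 (1968).

\bibitem{Le14} R. Lenczewski, \emph{Limit distributions of random matrices}, Adv. Math. 263 (2014).

\bibitem{LST26} C. Liaw, E. Saksman and S. Treil, \emph{Analysis of the singular spectrum for general perturbations}, arXiv:2608.22563.

\bibitem{LT20} C. Liaw and S. Treil, \emph{Matrix measures and finite rank perturbations of self-adjoint operators}, J. Spectr. Theory 10 (2020); arXiv:1806.08856.

\bibitem{MSW17} T. Mai, R. Speicher and M. Weber, \emph{Absence of algebraic relations and of zero divisors under the assumption of full non-microstates free entropy dimension}, Adv. Math. 304 (2017).

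\bibitem{Ma11} C.~A. Marx, \emph{Continuity of spectral averaging}, Proc. Amer. Math. Soc. 139 (2011); arXiv:1009.3694.

\bibitem{Mu01} N. Muraki, \emph{Monotonic independence, monotonic central limit theorem and monotonic law of small numbers}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 4 (2001).

\bibitem{Mu03} N. Muraki, \emph{The five independences as natural products}, Infin. Dimens. Anal. Quantum Probab. Relat. Top. 6 (2003).

\bibitem{Pu67} C.~R. Putnam, \emph{Commutation Properties of Hilbert Space Operators and Related Topics}, Springer, 1967.

\bibitem{SS15} D. Shlyakhtenko and P. Skoufranis, \emph{Freely independent random variables with non-atomic distributions}, Trans. Amer. Math. Soc. 367 (2015).

\bibitem{SW86} B. Simon and T. Wolff, \emph{Singular continuous spectrum under rank one perturbations and localization for random Hamiltonians}, Comm. Pure Appl. Math. 39 (1986).

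\bibitem{Sp97} R. Speicher, \emph{On universal products}, in Free Probability Theory, Fields Inst. Commun. 12, Amer. Math. Soc., 1997.

\end{thebibliography}

\end{document}
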